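# A Box-Constrained L-BFGS Method with Dimension-Free Superlinear Convergence and Near-Optimal Finite Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classical machine learning models are trained by minimizing a smooth function over a box. For this task, Laue, Blacher, and Giesen proposed an L-BFGS-B variant without a Cauchy point, together with a convergence theorem that states no rate. Here, we give a method of the same kind that has the optimal rate under their assumptions. Under a growth condition and smoothness on the optimal face, it converges superlinearly for every memory size, with an explicit global bound. The bound depends on the number $r$ of free variables at the solution and on the condition number $\kappa$, but not on the dimension or on any degeneracy margin. On the non-negative orthant, if the function is quadratic on the optimal face, the method finds the exact solution with $O(r\kappa\log(2r\kappa)+r^2)$ gradients, and every deterministic method needs $\Omega(r\kappa)$. For convex functions, the factor $\kappa$ in the upper bound improves to $\sqrt\kappa$.

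## 1 Introduction

Bounds on the variables appear in non-negative least squares, in dual support vector machines, and in the subproblems of augmented Lagrangian methods. The standard solver is L-BFGS-B (Byrd et al. 1995). Laue, Blacher, and Giesen (2022) removed its Cauchy point computation, which is a bottleneck on GPUs. Their Theorem 1 asserts convergence to a stationary point if the objective has a Lipschitz gradient and is bounded from below. Its proof works with a fixed tolerance $\varepsilon$ and yields, at best, $O(\varepsilon^{-3})$ iterations for an approximately stationary point.

Such a guarantee shows no advantage of quasi-Newton steps over gradient steps, and proving an advantage on a box is difficult. Explicit superlinear rates usually need a dense matrix and deteriorate with the number $n$ of variables. One can instead wait until the optimal face has been identified. However, the waiting time depends on margins, such as the smallest multiplier or the smallest distance of a free variable from its bounds.

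As an example, take a non-negative least squares problem of full column rank, with a million variables and ten positive entries in its solution. Changing only the response vector can make both margins arbitrarily small. Identification bounds then grow without limit, quasi-Newton bounds scale with the million variables, and linear rates never give the exact solution. The method presented here solves all these instances exactly with $O(\sqrt\kappa\log 2\kappa)$ matrix-vector products.

**Contributions.**

1. We design a box-constrained L-BFGS method that uses only vector operations and needs no problem constants. Under the assumptions of Laue, Blacher, and Giesen, it reaches $\varepsilon$-stationarity in $O(\varepsilon^{-2})$ iterations.
2. Our main result is a global superlinear bound for this method. It holds for every memory size and is independent of $n$ and of all margins. The accuracy enters only through a term $r\log\log(1/\varepsilon)$.
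3. We prove that the term of order $r\kappa$ in this bound is optimal up to a logarithm. For strongly convex functions, we prove a lower bound of $\Omega(r\kappa^{1/3})$.

## 2 State of the Art

For the two-metric projection method of Bertsekas (1982), Wu and Xie (2024) obtain $O(\varepsilon^{-3})$ iterations, and $O(\varepsilon^{-2})$ after a rescaling. They assume bounded gradients and uniformly conditioned scaling matrices. The order $\varepsilon^{-2}$ is optimal (Carmon et al. 2020). Attaining it through a gradient step as a safeguard is standard (Li and Lin 2015; Stella, Themelis, and Patrinos 2017), and we claim no novelty for that argument.

Rodomanov and Nesterov (2021) prove explicit local superlinear rates without constraints and ask about limited memory. Gao, Mokhtari, and Koppel (2023) treat a greedy limited-memory method, also without constraints. Jin and Yu (2026) give global BFGS rates under linear equality constraints and leave inequalities for future work. The closest result that covers boxes is by Wang, Fadili, and Ochs (2024). For strongly convex functions with Lipschitz Hessian, their proximal SR1 method has the global rate $(C/\sqrt k)^{k/2}$ with $C\ge n\kappa$. This bound takes effect only after at least $n^2\kappa^2$ iterations, each of which solves a constrained subproblem with a dense matrix.

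Active-set methods alternate between gradient projection and minimization on a face (Moré and Toraldo 1991). Identification takes $O(\kappa\log(1/\delta))$ iterations for a margin $\delta$ (Nutini, Schmidt, and Hare 2019). For degenerate problems, identification followed by linear convergence is known (Díaz et al. 2026), as is finite termination on quadratics (Dostál and Schöberl 2005). Fujishige, Kitahara, and Végh (2022) solve non-negative least squares exactly, with a bound in terms of $n$ and a circuit imbalance measure. Garber (2020) obtains linear rates governed by the dimension of the optimal face under strict complementarity. We know of no earlier superlinear bound on the number of gradients that is independent of both $n$ and the margins.

We reuse several ideas:

- The accelerated step follows Tseng (2008), and its restart rule is a variant of the one by Alamo, Krupa, and Limon (2019).
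- Thresholds based on a residual go back to Facchinei, Fischer, and Kanzow (1998).
- Lemma 3 is a quantitative version of Cohen's (1972) analysis of restarted conjugate gradients. It rests on their relation to L-BFGS (Nocedal 1980).
- Counting the scales present in a solution appears in Vavasis and Ye (1996) and in Needell and Tropp (2009).
- Our lower bounds use resisting oracles (Nemirovski and Yudin 1983), chain functions (Carmon et al. 2020), and smoothing (Guzmán and Nemirovski 2015). Yue, Fang, and Lin (2023) prove a related $\Omega(\kappa\log(1/\varepsilon))$ bound without constraints. Our instances must in addition have a sparse solution and be exactly quadratic on its face.

## 3 Algorithm

We minimize a differentiable function $f\colon\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient over the box $X=\{x: l\le x\le u\}$. The bounds satisfy $l_i<u_i$ and may be infinite.

**Notation.** Sequences of vectors carry upper indices. We write $x[S]$ and $A[S,S']$ for subvectors and submatrices, and we pad subvectors with zeros when needed. Norms are Euclidean or spectral, and $P$ is the projection onto $X$. Stationarity is measured by
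$$\pi(x)=\min\{\|\nabla f(x)+v\| : v\text{ is in the normal cone of }X\text{ at }x\}.$$
Equivalently, $\pi(x)$ is the largest rate of descent along a feasible direction of norm at most one. An *evaluation* returns $f$ and $\nabla f$ at one point. Arithmetic is exact, and $O(\cdot)$ hides only absolute constants.

The method keeps an estimate $\lambda$ of $L$. A pair $(x,x')$ is *accepted* if
$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac\lambda2\|x'-x\|^2\quad\text{and}\quad\|\nabla f(x')-\nabla f(x)\|\le\lambda\|x'-x\|.\tag{1}$$
After a projected gradient step from $x^k$ to $p^k$, the free variables are
$$S^k=\{i:\min(p^k_i-l_i,\;u_i-p^k_i)>\tau_k\},\qquad \tau_k=k^2\|p^k-x^k\|.\tag{2}$$

---

**Algorithm 1: Box-constrained L-BFGS**

**Input:** $x^0\in X$, an estimate $\lambda=\lambda_0>0$, and a memory size $m\ge1$.

Set $v=x^0$, $t=c=0$, $N=1$, and $D=\infty$. For $k=0,1,\dots$:

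1. Set $\theta=2/(t+2)$ and $\bar x=(1-\theta)x^k+\theta v$.
2. Set $p^k=P(x^k-\nabla f(x^k)/\lambda)$, $v^+=P(v-\nabla f(\bar x)/(\theta\lambda))$, and $a^k=(1-\theta)x^k+\theta v^+$. Unless both $(x^k,p^k)$ and $(\bar x,a^k)$ are accepted, double $\lambda$ and repeat this line.
3. Increase $c$ by one. If $c\ge|S^k|$, set $z=\text{cycle}(p^k,S^k,\lambda)$ and $c=0$. Otherwise, set $z=p^k$.
4. Let $x^{k+1}$ be a point of smallest value among $p^k,a^k,z$. Set $v=v^+$ and increase $t$ by one.
5. If $t=N$, an *epoch* ends. Compute $D'=f(x^{k+1-N})-f(x^{k+1})$ and double $N$ if $D'>D/2$. Then set $D=D'$, $v=x^{k+1}$, and $t=0$.

---

**Algorithm 2: cycle$(p,S,\lambda)$**

Obtain $z^0$ from $p$ by moving each variable outside $S$ to its nearest bound. For $j=0,\dots,|S|-1$:

1. Set $g^j=\nabla f(z^j)[S]$. Compute $d^j=-H^jg^j$ by the L-BFGS two-loop recursion, with initial matrix $I/\lambda$ and the last $\min(j,m)$ pairs $(d^i,y^i)$.
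2. Leave the loop if $z^j+d^j\notin X$.
3. Set $y^j=\nabla f(z^j+d^j)[S]-g^j$. Leave the loop if $\langle d^j,y^j\rangle\le0$.
4. Set $z^{j+1}=z^j-\dfrac{\langle d^j,g^j\rangle}{\langle d^j,y^j\rangle}\,d^j$. Leave the loop if $z^{j+1}\notin X$.

**Return** a feasible $z^j$ of smallest value.

---

We assume $\lambda_0\le L$, enlarging $L$ if necessary, so that $\lambda\le2L$ throughout. A cycle needs at most $2|S|+1$ evaluations, and the counter $c$ spreads this cost over at least $|S|$ iterations. Hence, $k\ge1$ iterations need $O(k+\log(L/\lambda_0))$ evaluations, all at feasible points. Each evaluation comes with $O(m)$ componentwise vector operations and reductions, and the storage is $O(mn)$. There is no Cauchy point and no constrained subproblem.

The superlinear bound uses two further conditions. The first is a growth condition.

**(G)** There are a minimizer $x^*$ and $\mu>0$ such that all $x\in X$ with $f(x)\le f(x^0)$ satisfy
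$$\tfrac\mu2\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac2\mu\,\pi(x)^2.$$

For convex $f$, the second inequality follows from the first, because $f(x)-f(x^*)\le\pi(x)\|x-x^*\|$. In particular, strong convexity implies (G). We assume $\mu\le\lambda_0$, decreasing $\mu$ if necessary.

Let $F=\{i:l_i<x_i^*<u_i\}$. The *optimal face* consists of the points of $X$ that agree with $x^*$ outside $F$. The second condition concerns only this face, and it holds whenever the Hessian is $2M$-Lipschitz.

**(H)** There are a symmetric matrix $A$ and $M\ge0$ such that all $x$ in the optimal face satisfy
$$\|\nabla f(x)[F]-A\,(x-x^*)[F]\|\le M\|x-x^*\|^2.$$

We set
$$\Delta=f(x^0)-\inf_Xf,\quad R=\sqrt{2\Delta/\mu},\quad\kappa=L/\mu,\quad r=\max(1,|F|),\quad\omega=\min_i(u_i-l_i)\in(0,\infty].$$
Finally, let $\chi=\sqrt\kappa$ if $f$ is convex, and $\chi=\kappa$ otherwise.

**Theorem 1.** *Let $f$ have an $L$-Lipschitz gradient and be bounded from below on $X$. For every $m\ge1$, Algorithm 1 has the following properties.*

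*(a) We have $\sum_k\pi(p^k)^2\le16L\Delta$. Hence, $\pi(p^k)\le\varepsilon$ for some $k\le16L\Delta/\varepsilon^2$. Every accumulation point of $(x^k)$ is feasible and stationary.*

*(b) Under (G) and (H), the method reaches $f(x^k)-f(x^*)\le\varepsilon$ within*
$$O\!\left(r\chi\log(2r\kappa)+r^2+\chi\log\Big(2+\frac{MR}{L}+\frac R\omega\Big)+r\log\log\Big(4+\frac\Delta\varepsilon\Big)\right)\tag{3}$$
*evaluations.*

*(c) If, in addition, $M=0$, then it reaches $x^*$ exactly within the bound (3) without its last term.*

We use two lemmas, which are proved in the appendix. Write $\Delta_k=f(x^k)-f(x^*)$, $R_k=\sqrt{2\Delta_k/\mu}$, and $K=16r\kappa$. The sequence $R_k$ is non-increasing, and $\|x^k-x^*\|\le R_k$.

**Lemma 2.** *Under (G), if $k\le k'$ and $R_{k'}>0$, then $k'-k=O\big(\chi(1+\log(R_k/R_{k'}))\big)$.*

**Lemma 3.** *Consider a cycle with $|S|\le r$ and $\mu\le\lambda\le2L$. Let $B$ be symmetric with $\mu I\preceq B\preceq LI$, let $w$ agree with $z^0$ outside $S$, and let $\eta\ge0$. Suppose that every $z$ that agrees with $z^0$ outside $S$ and has $\|z-w\|\le K^2\|z^0-w\|$ is feasible and satisfies*
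$$\|\nabla f(z)[S]-B(z-w)[S]\|\le L\eta.$$
*Then the cycle generates a feasible $z^j$ with $\|z^j-w\|\le2K^{12r}\eta$.*

*Proof of Theorem 1.* The vector $\lambda(x^k-p^k)-\nabla f(x^k)$ is normal to $X$ at $p^k$. Together with (1), this gives
$$\pi(p^k)\le2\lambda\|p^k-x^k\|,\qquad f(x^k)-f(p^k)\ge\frac\lambda2\|p^k-x^k\|^2\ge\frac{\pi(p^k)^2}{16L}.\tag{4}$$
Since $f(x^{k+1})\le f(p^k)$, summation proves the inequality in (a), and also $\|p^k-x^k\|\to0$. The function $\pi$ is lower semicontinuous on the closed set $X$, so accumulation points are feasible and stationary.

For (b) and (c), fix any $T\ge1$ with $\Delta_T>\varepsilon$, where $\varepsilon=0$ in (c). We bound $T$. Conditions (G) and (H) give $\nabla f(x^*)[F]=0$ and $\mu I\preceq A\preceq LI$. Define
$$\delta_i=\min(x_i^*-l_i,\,u_i-x_i^*)\ \ (i\in F),\qquad\Lambda=3K^3T^2,\qquad Q=K^{12r+7}M/L.$$
We call an iteration $k<T$

- *early* if $k^2<16\kappa$, or $R_k\ge\omega/4$, or $QR_k>1/2$;
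- *critical* if $\delta_i/\Lambda\le R_k\le K^2\delta_i$ for some $i\in F$;
- *regular* if it is neither early nor critical.

*Early and critical iterations.* The early iterations form an initial segment. By Lemma 2, its length is
$$O\big(r\chi\log K+\chi\log(2+MR/L+R/\omega)\big).$$
Each $i\in F$ contributes one interval of critical iterations. By Lemma 2, its length is $O(\chi\log(KT))$, whatever the value of $\delta_i$. Thus, the regular iterations form at most $r+1$ intervals.

*The free set.* Let $k$ be regular and set $R'=\sqrt{2(f(p^k)-f(x^*))/\mu}$, so that $R_{k+1}\le R'\le R_k$. By (G) and (4),
$$\|p^k-x^*\|\le R'\le\frac{2\pi(p^k)}\mu\le8\kappa\|p^k-x^k\|\le\frac{\tau_k}2\le T^2R_k.\tag{5}$$
It follows that $S^k\subseteq F$. Hence, any $r$ consecutive regular iterations contain a cycle.

*Progress of a cycle.* Suppose that the regular iteration $k$ contains a cycle, and write $S=S^k$. Each $i\in F$ is either *large*, with $\delta_i>\Lambda R_k$, or *small*, with $\delta_i<R_k/K^2$. Let $b$ be the largest $\delta_i$ of a small index, or $b=0$ if there is none. We claim that
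$$R_{k+1}\le\max\{K^2b,\;QR_k^2\}.\tag{6}$$
This is clear if $R'\le b$, so assume $R'>b$. By (5), a small coordinate of $p^k$ is within $b+R'\le\tau_k$ of a bound. A large coordinate is more than $(\Lambda-1)R_k\ge\tau_k$ away from its bounds. Thus, $S$ is exactly the set of large indices.

For $i\notin S$, the bound nearest to $x_i^*$ is within $b+R_k<\omega/2$ of $p_i^k$, so the cycle moves $p^k_i$ to this bound. Therefore, $z^0$ lies in the optimal face, and $\xi=(z^0-x^*)[F\setminus S]$ has norm at most $\sqrt r\,b$.

Let $B=A[S,S]$. Let $w$ agree with $z^0$ outside $S$, and set
$$w[S]=x^*[S]-B^{-1}A[S,F\setminus S]\,\xi.$$
Then $\|w-x^*\|\le2\kappa\sqrt r\,b\le Kb/8\le R_k$, and so $\|z^0-w\|\le2R_k$. Every point $z$ considered in Lemma 3 is therefore within $K^3R_k$ of $x^*$. Since all indices in $S$ are large, $z$ lies in the optimal face. By the choice of $w$, the $S$-components of $A(z-x^*)[F]$ equal $B(z-w)[S]$. Hence, (H) lets us apply Lemma 3 with $\eta=MK^6R_k^2/L$.

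On the optimal face, $f(z)-f(x^*)\le\frac L2\|z-x^*\|^2$. For the point $z^j$ given by the lemma, we obtain
$$R_{k+1}\le\sqrt\kappa\,\|z^j-x^*\|\le\sqrt\kappa\left(\frac{2QR_k^2}{K}+\frac{Kb}8\right)\le\frac{QR_k^2+K^2b}2,$$
which proves (6).

*Counting cycles.* If $R_{k+1}\le K^2b$, then $b>0$ because $R_T>0$. In this case, $R_{k+1}\le K^2\delta_i<R_k$ for some $i\in F$. By monotonicity, this happens at most once for each $i$.

Let $q$ be the number of the remaining cycles in regular iterations. Each satisfies $QR_{k+1}\le(QR_k)^2$ and $QR_k\le1/2$. The $j$-th of them therefore has $R_{k+1}/R_k\le QR_k\le2^{-2^{j-1}}$, and so $R_T\le2^{1-2^q}R$. Since $R_T/R>\sqrt{\varepsilon/\Delta}$, we get $q=O(\log\log(4+\Delta/\varepsilon))$. If $M=0$, then $Q=0$, and (6) gives $q=0$.

There are thus at most $r(2r+q+1)$ regular iterations. For an absolute constant $C$,
$$T\le Cr\chi\log(KT)+C\chi\log(2+MR/L+R/\omega)+r(2r+q+1).$$
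We remove $T$ from the right-hand side using $a\log T\le T/2+a\log(2a)$ with $a=Cr\chi$. Since $\log(2a)=O(\log K)$, parts (b) and (c) follow. ∎

**Corollary 4.** *Let $f$ be a convex quadratic with a unique minimizer on $X$. Then (G) holds for some $\mu>0$, and Algorithm 1 finds $x^*$ exactly with*
$$O\big(r\sqrt\kappa\log(2r\kappa)+r^2+\sqrt\kappa\log(2+R/\omega)\big)$$
*products with the Hessian.*

*Proof.* For a feasible unit direction $d$ at $x^*$, both $\langle\nabla f(x^*),d\rangle$ and $\langle d,\nabla^2f\,d\rangle$ are non-negative. By uniqueness, they do not both vanish. These directions form a compact set, so $f(x)-f(x^*)\ge c\min(\|x-x^*\|,\|x-x^*\|^2)$ on $X$ for some $c>0$. This gives (G). Condition (H) holds with $M=0$, and Theorem 1(c) applies. ∎

For non-negative least squares, $\omega=\infty$ and $|F|$ is the size of the support. For the augmented Lagrangian subproblems of the dual SVM, $\omega$ is the regularization parameter and $|F|$ counts the dual variables strictly between their bounds.

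The proofs use Line 4 only through the value of $x^{k+1}$. Thus, the step of Laue, Blacher, and Giesen can be added as a further candidate without changing any iteration bound. Note also that part (a) cannot promise convergence of the iterates, since $e^{-x}$ has no stationary point on $[0,\infty)$.

## 4 Lower Bounds

If the optimal face is known and $f$ is quadratic on it, then $r+1$ evaluations determine $x^*$. We now show that finding the face costs a further factor of order $\kappa$. The output of an algorithm is counted as its last evaluation point.

**Theorem 5.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $r\ge1$ and $\kappa\ge\kappa_0$, and consider any deterministic algorithm, which may also evaluate infeasible points. In a dimension $n$ that depends only on $r$ and $\kappa$, there is a function with $L$-Lipschitz gradient that satisfies (G) and (H) on $X=\mathbb R^n_{\ge0}$, with $L/\mu=\kappa$, $|F|=r$, and $M=0$, such that $x^*$ is not among the first $cr\kappa$ evaluation points. For $\mu$-strongly convex functions, the same holds with $cr\kappa^{1/3}$.*

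*Proof.* The strongly convex case is proved in the appendix. For the general case, we construct a block that hides one coordinate of the solution, and then we nest $r$ blocks.

Let $\Gamma_{a,b}$ be a smooth non-decreasing function that is $0$ up to $a$ and $1$ from $b$ on. Let $\beta$ be smooth, with $0\le\beta'\le1$, $\beta(t)=t$ on $[0,1]$, and $\beta'=0$ outside $[-1,2]$. We first fix a small absolute constant $\alpha>0$, and then let $N$ be any sufficiently large even integer. The symbol $\asymp$ denotes equality up to absolute factors, and $e_i$ is a coordinate vector.

*A function on the sphere.* A block has a coordinate $0$, a set $\mathcal I$ of $8N$ coordinates, and a set $\mathcal J$ of $3N^3$ coordinates. Its *secret* consists of $i\in\mathcal I$ and distinct $j_1,\dots,j_N\in\mathcal J$. Set $A_0=1$, $A_t=\Gamma_{1/2,1}(N\theta_{j_t})$, and
$$C=\frac1N\sum_{t=1}^NA_{t-1}\,\beta(N\theta_{j_t}),\qquad E=\Gamma_{1/2,3/4}\Big(\frac1N\sum_{t=1}^NA_t\Big),$$
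$$h(\theta)=\theta_i\,\Gamma_{1/4,1/2}(\theta_i)+\alpha\big(1-\Gamma_{1/2,3/4}(\theta_i)\big)(\alpha C+E\theta_i).$$
The derivatives of $C$ and $E$ with respect to $\theta_{j_t}$ are $O(1)$, and they vanish unless $|\theta_{j_t}|\le2/N$. Hence, $\langle\theta,\nabla C\rangle$ and $\langle\theta,\nabla E\rangle$ are $O(1)$. The Hessian of $C$ is tridiagonal, that of $E$ is diagonal plus rank one, and both have norm $O(N)$. On the unit sphere, we therefore have
$$\langle\theta,\nabla h\rangle=O(1),\qquad\|\nabla h\|=O(\sqrt N),\qquad\|\nabla^2h\|=O(N).$$

Let $\theta\ge0$ be a unit vector. We have $h=\theta_i$ if $\theta_i\ge3/4$, and $0\le h\le7/8$ otherwise. Thus, $1-h\asymp\|\theta-e_i\|^2$. The derivative of $h$ along the feasible tangent vector $e_j-\theta_j\theta$ is $D_j=\partial_jh-\theta_j\langle\theta,\nabla h\rangle$. There are four cases.

- If $\theta_i\ge3/4$, then $D_i=1-\theta_i^2$, and the tangent vector has norm $\sqrt{1-\theta_i^2}$.
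- If $1/2\le\theta_i\le3/4$, then $D_i\ge7/16-O(\alpha)$.
- If $\theta_i\le1/2$ and $t$ is the first index with $N\theta_{j_t}<1$, then $A_{t-1}=1$ and $\partial_{j_t}h\ge\alpha^2$. Hence, $D_{j_t}\ge\alpha^2-O(1/N)$.
- If $\theta_i\le1/2$ and there is no such index, then $E=1$ near $\theta$, and $D_i\ge3\alpha/4-O(\alpha^2)$.

So $h$ increases at rate $\Omega(\|\theta-e_i\|)$ along some feasible unit tangent direction.

*One block.* Write $\rho=\|x\|$, $\theta=x/\rho$, $\sigma=\sum_{j\in\mathcal I}x_j$, $a=\Gamma_{1/4,1/2}(\rho)$, and $\beta_\alpha(t)=\alpha\beta(t/\alpha)$. Define
$$\varphi(x)=(1-\rho)^2+2(1-a)\big[\beta_\alpha(\rho)-\beta_\alpha(\sigma)-\beta_\alpha(x_0/2)\big]+\alpha a\,(1-h(\theta)).$$
Near the origin, $a=0$ and the terms linear in $\rho$ cancel. Hence, $\varphi$ is smooth, and its Hessian is $O(N)$ everywhere. Moreover, $\varphi(te_i)=(1-t)^2$ for all $t\ge0$. We claim that for $x\ge0$,
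$$\varphi(x)\asymp\|x-e_i\|^2\qquad\text{and}\qquad\pi_\varphi(x)=\Omega(\|x-e_i\|).\tag{7}$$

For $\rho\le1/2$, both $\varphi$ and $\|x-e_i\|$ are $\asymp1$. If $\rho\le2\alpha$, then $\partial_0\varphi\le2x_0-1\le-1/2$. If $2\alpha\le\rho\le1/2$, the radial derivative is at most $-1+O(\alpha)$, because $\beta_\alpha(\sigma)$ and $\beta_\alpha(x_0/2)$ are non-decreasing along rays.

For $\rho\ge1/2$, we have $\varphi=(1-\rho)^2+\alpha(1-h)$ and $\|x-e_i\|^2=(1-\rho)^2+\rho\|\theta-e_i\|^2$. The radial directions give $\pi_\varphi\ge2|1-\rho|$, and the tangent directions give $\pi_\varphi=\Omega(\|\theta-e_i\|/\rho)$. This yields (7) for $\rho\le2$. For $\rho\ge2$, the radial terms alone suffice.

Let $q(x)=\|x\|^2-2\sigma+1$, which does not depend on the secret, and let $\psi=\varphi-q$. Then $\psi$ vanishes on the ray $\{te_i:t\ge0\}$, and $\|\nabla\psi\|=O(\sqrt N)$ everywhere.

*Nesting the blocks.* Split $x$ into $r$ blocks $x_{(1)},\dots,x_{(r)}$, each with its own secret. Let $t_\ell=\zeta^{\ell-1}$, where $\zeta>0$ is sufficiently small in terms of $r$ and $N$. Let $c^\ell$ have the blocks $t_1e_{i_1},\dots,t_\ell e_{i_\ell},0,\dots,0$, and put $x^*=c^r$. Define
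$$f(x)=\sum_{\ell=1}^rt_\ell^2\Big[q\big(x_{(\ell)}/t_\ell\big)+G_\ell(x)\,\psi_\ell\big(x_{(\ell)}/t_\ell\big)\Big],$$
where $G_1=1$ and $G_\ell(x)=1-\Gamma_{1/8,1/4}(\|x-c^{\ell-1}\|/t_{\ell-1})$ for $\ell\ge2$. On the face of $x^*$, we have $f(x)=\|x-x^*\|^2$. This is (H) with $M=0$.

The term $t_\ell^2\psi_\ell(x_{(\ell)}/t_\ell)$ has value $O(\sqrt Nt_\ell\|x_{(\ell)}\|)$ and gradient $O(\sqrt Nt_\ell)$. For $\ell\ge2$, the first two derivatives of $G_\ell$ are $O(t_{\ell-1}^{-1})$ and $O(t_{\ell-1}^{-2})$, and $\|x_{(\ell)}\|\le t_{\ell-1}$ on its support. Hence, $\nabla^2f$ is a block diagonal matrix of norm $O(N)$ plus a matrix of norm $O(r\sqrt N\zeta)$. Thus, $L=O(N)$.

To verify (G), let $x\ge0$ and $d=\|x-x^*\|$. Let $\ell$ be the first index with $d\ge t_\ell/16$, or $\ell=r$ if there is none. Then $G_1,\dots,G_\ell$ equal one near $x$. Compare $f$ with the separable function
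$$\sum_{k\le\ell}t_k^2\,\varphi_k\big(x_{(k)}/t_k\big)+\sum_{k>\ell}\big\|x_{(k)}-x^*_{(k)}\big\|^2.$$
Since $\sum_{k>\ell}t_k\le32\zeta d$, the difference has value $O(\sqrt N\zeta d^2)$ and gradient $O(\sqrt N\zeta d)$ at $x$. The quantity $\pi^2$ is additive over the blocks of a separable function. So (7) gives $f(x)\asymp d^2$ and $\pi(x)=\Omega(d)$. Hence, (G) holds with an absolute constant $\mu$, and we can take $N\asymp\kappa$.

*The adversary.* There are $r$ stages of $N/2$ evaluations each, and stage $\ell$ fixes the secret of block $\ell$. Let $\theta^t$ be the direction of this block at the $t$-th point of the stage. A zero block imposes no condition.

After seeing the $t$-th point, choose a new $j_t\in\mathcal J$ with $N\theta^s_{j_t}\le1/2$ for all $s\le t$. At the end of the stage, choose the remaining $j_t$ to satisfy this inequality for all points of the stage. Also choose $i\in\mathcal I$ with $\theta_i^s\le1/4$ for all of them. These choices exist, since each point excludes fewer than $4N^2$ elements of $\mathcal J$ and at most $15$ elements of $\mathcal I$.

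At the $t$-th point, $A_t,\dots,A_N$ and $E$ vanish together with their gradients. The value and gradient of $h$ are therefore those of $\alpha^2C$, and they depend only on $j_1,\dots,j_t$. Moreover, $\|x_{(\ell)}-t_\ell e_i\|>t_\ell/2$, so $G_k$ vanishes near this point for all $k>\ell$. Hence, every answer is determined by the choices already made, and none of the $rN/2$ points is $x^*$. ∎

**Corollary 6.** *Consider the functions on the non-negative orthant that satisfy (G) and (H) with $M=0$, and let $\kappa\ge\max(r,\kappa_0)$. The deterministic complexity of finding $x^*$ lies between $\Omega(r\kappa)$ and $O(r\kappa\log\kappa)$. Algorithm 1 attains the upper bound already with memory $m=1$.*

## 5 Conclusion

We have shown that a box-constrained L-BFGS method without a Cauchy point can combine the optimal stationarity rate with a global superlinear bound that is independent of the dimension and of degeneracy. Without convexity and for $r\le\kappa$, its cost of exact termination on the orthant is optimal up to a logarithm.

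Some gaps remain. For convex functions, the optimal exponent of $\kappa$ is only located between $1/3$ and $1/2$, and our lower bounds do not address the terms $r^2$ and $r\log\log(1/\varepsilon)$. The bound (3) improves on the linear rate of Lemma 2 only at high accuracy. All results assume exact arithmetic, and we report no experiments.

## Appendix: Missing Proofs

### Linear Convergence

*Proof of Lemma 2.* By (G) and (4), we have $\Delta_{k+1}\le\frac2\mu\pi(p^k)^2\le32\kappa(\Delta_k-\Delta_{k+1})$. This proves the claim with $\chi=\kappa$.

Now let $f$ be convex. The point $v^+$ minimizes $\langle\nabla f(\bar x),\cdot\rangle+\frac{\theta\lambda}2\|\cdot-v\|^2$ over $X$, and $a^k-\bar x=\theta(v^+-v)$. With (1) and convexity, this gives, for every $y\in X$,
$$f(x^{k+1})-f(y)\le(1-\theta)\big(f(x^k)-f(y)\big)+\frac{\theta^2\lambda}2\big(\|y-v\|^2-\|y-v^+\|^2\big).$$

Consider an epoch of length $N$ from $x$ to $x'$. We claim that $f(x')-f(y)\le4L\|y-x\|^2/N^2$. This is trivial if $f(x')\le f(y)$. Otherwise, all differences $f(x^k)-f(y)$ in the epoch are positive. Divide the inequality above by $\theta^2\lambda$. It then telescopes to the claim, because $\lambda$ never decreases, $\theta_0=1$, and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$.

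Choosing $y=x+\sigma(x^*-x)$ with $\sigma\in[0,1]$ and using (G), we get
$$f(x')-f(x^*)\le\big(1-\sigma+8\kappa\sigma^2/N^2\big)\big(f(x)-f(x^*)\big).$$
If $N\ge5\sqrt\kappa$, the choice $\sigma=1$ shows that at most a third of the gap remains. The next epoch then decreases $f$ at most half as much, so $N$ is not doubled at its end. Hence, $N<20\sqrt\kappa$ throughout. The choice $\sigma=N^2/(400\kappa)$ shows that every epoch removes at least a fraction $N^2/(800\kappa)$ of the gap.

Suppose that $J\ge2$ complete epochs of length $N$ lie between $k$ and $k'$. They are consecutive, and $N$ is not doubled after any of the first $J-1$. The decrease in epoch $J-1$ is therefore at most $2^{2-J}\Delta_k$, and it is at least $N^2\Delta_{k'}/(800\kappa)$. Thus,
$$J\le2+\log_2(800\kappa/N^2)+\log_2(\Delta_k/\Delta_{k'}).$$
Summing $NJ$ over the powers of two below $20\sqrt\kappa$, and adding two incomplete epochs, proves the lemma. ∎

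### Stability of the Two-loop Recursion

*Proof of Lemma 3.* Dividing $f$ and $\lambda$ by $L$ does not change the cycle. So assume $L=1$, and set $\gamma=1/\lambda\in[1/2,\kappa]$ and $s=|S|$. The L-BFGS matrix is
$$H^j=\gamma W_{j_0}^\top W_{j_0}+\sum_{i=j_0}^{j-1}W_{i+1}^\top U_iW_{i+1},\tag{8}$$
where $j_0=\max(0,j-m)$, $W_j=I$, and
$$W_i=V_i\cdots V_{j-1},\qquad V_i=I-\frac{y^i(d^i)^\top}{\langle d^i,y^i\rangle},\qquad U_i=\frac{d^i(d^i)^\top}{\langle d^i,y^i\rangle}.$$
The update of the iterate is $z^{j+1}=z^j-U_jg^j$.

*The exact run.* Hats denote the same recursion from $z^0$, without the box, for the gradient $B(z-w)[S]$. We use the following facts on conjugate gradients (Nocedal and Wright 2006, Chapter 5). Each gradient is orthogonal to all earlier gradients and directions, the directions are $B$-conjugate, and the $B$-norm of the error decreases and reaches zero within $s$ steps.

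By induction, these facts reduce (8) to
$$\hat d^j=-\gamma\hat W_{j_0}^\top\hat g^j=-\gamma\hat V_{j-1}^\top\hat g^j\qquad(j\ge1),$$
which is $\gamma$ times the conjugate gradient direction. So the $\hat z^j$ are the conjugate gradient iterates.

By conjugacy, every product of consecutive $\hat V_i$ has the form $B^{1/2}\Pi B^{-1/2}$ with an orthogonal projector $\Pi$, so its norm is at most $\sqrt\kappa$. Also, $\|\hat U_i\|\le\kappa$ and $\langle\hat d^j,\hat g^j\rangle=-\gamma\|\hat g^j\|^2$. With $h_j=\|\hat z^j-w\|$, it follows that
$$h_j\le\sqrt\kappa\,h_i\ \ (i\le j),\qquad\|\hat g^j\|\le h_j,\qquad\frac{h_j}{2\kappa}\le\|\hat d^j\|\le\kappa^{3/2}h_j.\tag{9}$$

*Perturbing one pair.* Suppose that $d^i$ and $y^i$ differ from $\hat d^i$ and $\hat y^i$ by at most $\delta\|\hat d^i\|$, where $\delta\le1/(6\kappa)$. Rescale both pairs so that $\|\hat d^i\|=1$. The numerators and the denominator in $U_i$ and $V_i$ then change by at most $3\delta$, and the exact denominator is at least $1/\kappa$. Hence,
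$$\langle d^i,y^i\rangle>0,\qquad\|U_i-\hat U_i\|\le12\kappa^2\delta,\qquad\|V_i-\hat V_i\|\le12\kappa^2\delta.\tag{10}$$

*The induction.* Let $E_j=K^{12j}\eta$, and let $J\le s$ be the first index with $h_J\le E_s$. We show for all $j\le J$ that $z^j$ is generated and lies in the ball of the lemma, and that $z^j$ and all $d^i,y^i$ with $i<j$ differ from their exact counterparts by at most $E_j$. This is clear for $j=0$. For $j=J$, it gives $\|z^J-w\|\le2E_s$, which proves the lemma.

Assume the claim for some $j<J$, so that $h_j>K^{12}E_j$. By (9), $\|\hat d^i\|\ge h_j/K^2$ for all $i<j$. Thus, (10) applies to all stored pairs with $\delta=K^2E_j/h_j\le K^{-10}$.

Expand $W_i$ in the differences $V-\hat V$. A term with $t$ differences contains at most $t+1$ products of consecutive exact factors. Therefore,
$$\|W_i-\hat W_i\|\le\sqrt\kappa\big[(1+12\kappa^{5/2}\delta)^s-1\big]\le24s\kappa^3\delta\le K^3\delta.$$
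Formula (8) has at most $s$ terms with three factors each. The exact factors have norm at most $\kappa$, and their perturbations are at most $K^3\delta\le1$. Hence,
$$\|H^j\|\le8s\kappa^3\le K^3,\qquad\|H^j-\hat H^j\|\le12s\kappa^2K^3\delta\le K^5\delta.$$
Since $\|g^j-\hat g^j\|\le\eta+E_j\le2E_j$, we obtain
$$\|d^j-\hat d^j\|\le2K^3E_j+K^5\delta h_j\le2K^7E_j.$$

By (9), the point $z^j+d^j$ is within $3\kappa^2h_0\le K^2h_0$ of $w$. So it is feasible, and $\|y^j-\hat y^j\|\le2\eta+2K^7E_j\le K^8E_j$. Now apply (10) to the new pair, with relative error $K^9E_j/h_j\le K^{-3}$. The curvature test is passed, and $\|U_j-\hat U_j\|\le K^{11}E_j/h_j\le1$. Therefore,
$$\|z^{j+1}-\hat z^{j+1}\|\le E_j+4\kappa E_j+K^{11}E_j\le E_{j+1}.$$
Finally, $E_{j+1}\le E_s<h_0$, so $\|z^{j+1}-w\|\le2\sqrt\kappa\,h_0$. Thus, $z^{j+1}$ lies in the ball and is feasible. ∎

### Lower Bound for Strongly Convex Functions

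*Proof of the second part of Theorem 5.* Let $N\ge16$ be a multiple of $8$. The variables are the non-root nodes of a complete $N$-ary tree of depth $r$. Let $x_{(\ell)}$ collect the variables of level $\ell$, and let $\sigma_j(x)$ be the sum over the children of node $j$.

The adversary will *mark* some nodes $j$ with weights $b_j\in[\frac1{4N},\frac1{2N}]$. It will also choose a path $i_0,\dots,i_r$ of unmarked nodes, starting at the root. Let $a^\ell$ be $1$ at $i_\ell$, $2$ at its siblings, and $0$ elsewhere. With $L_0=4N^3$ and $\zeta=1/(4N+4)$, define
$$\Phi_\ell(y)=\min_{z,\,h\ge0}\Big\{\frac{h^2}2+\frac{L_0}2\|y-z\|^2:\ z_j\le b_jh\text{ for marked }j\text{ of level }\ell,\ \ \langle a^\ell,z\rangle\le h\Big\},$$
$$f(x)=\sum_{\ell=1}^r\Phi_\ell(x_{(\ell)})+\frac14\|x\|^2-\sigma_{i_0}(x)-\zeta\sum_{j\ne i_0}x_j\sigma_j(x).$$
As the Moreau envelope of a closed convex function, $\Phi_\ell$ is convex and has the $L_0$-Lipschitz gradient $L_0(y-z)$, where $z$ attains the minimum. The Hessian of the last sum has norm at most $\zeta(N+1)=1/4$. Thus, $f$ is $\frac14$-strongly convex with $L=O(N^3)$, and we can take $N\asymp\kappa^{1/3}$.

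*The minimizer.* Let $\nu=(1+(4N-3)/L_0)^{-1}\ge1/2$. For $y=te_{i_\ell}$ with $t\ge0$, the minimum in $\Phi_\ell$ is attained at $h=\nu t$ and $z=y-ha^\ell/L_0$. Hence, $\Phi_\ell(y)=\nu t^2/2$ and $\nabla\Phi_\ell(y)=\nu ta^\ell$.

Consider the system
$$(\nu+\tfrac12)t_\ell=\zeta(t_{\ell-1}+t_{\ell+1})\quad(1\le\ell\le r),\qquad t_0=1/\zeta,\quad t_{r+1}=0.$$
By its Neumann series, it has a solution with $t_1,\dots,t_r>0$. At $x^*=\sum_{\ell=1}^rt_\ell e_{i_\ell}$, the partial derivative of $f$ is $2\nu t_\ell-\zeta t_{\ell-1}\ge0$ for each sibling of $i_\ell$, and it is zero for all other nodes. So $x^*$ is the minimizer, $|F|=r$, and $f$ is quadratic on the optimal face.

*The adversary.* Each level has a current weight $b$, initially $1/(4N)$. Stage $\ell$ consists of $N/8$ evaluations, and it starts with $i_0,\dots,i_{\ell-1}$ and $\Phi_1,\dots,\Phi_{\ell-1}$ fixed. For each evaluation and each level $\ell+d$ with $d\ge0$, the adversary proceeds as follows.

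1. It selects the $2^d$ largest coordinates of $y=x_{(\ell+d)}$ and marks the unmarked ones among them with the weight $b$.
2. It evaluates $\Phi_{\ell+d}$ using only the constraints of the nodes marked so far.
3. It increases $b$ by $2^{-d}N^{-2}$.

The total increase in any level is at most $1/(4N)$, so the weights stay in the required range.

Let $(z,h)$ be the minimizer in step 2. We have $z_j=\min(y_j,b_jh)$ for marked nodes and $z_j=y_j$ otherwise. For every unmarked node $j'$, optimality in $h$ gives
$$h\ge L_0\sum_{j\text{ marked}}b_j(y_j-b_jh)_+\ge2^dN^2(y_{j'}-bh).$$
Thus, $z_{j'}\le(b+2^{-d}N^{-2})h$, and $(z,h)$ satisfies the constraints of all later marks. All entries of $z$ are at most $h/(2N)$, so $\langle a^{\ell+d},z\rangle\le h$ holds for every later choice of the path. Hence, the answers agree with the final function.

It remains to extend the path. Let $\Psi(j)$ be the sum of $4^{-d}$ over the marked proper descendants of $j$, where $d=0$ for children, $d=1$ for grandchildren, and so on. Suppose that $\Psi(i_{\ell-1})\le4$ at the start of stage $\ell$, which is true for $\ell=1$. Each evaluation adds at most $\sum_d2^d4^{-d}\le2$, so $\Psi(i_{\ell-1})\le4+N/4\le N/2$ at the end of the stage. Then at least $N/2$ children are unmarked, and the values of $\Psi$ at the children sum to at most $2N$. We can therefore choose an unmarked child $i_\ell$ with $\Psi(i_\ell)\le4$.

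At each of the $rN/8$ evaluation points, some largest coordinate of level $r$ is marked. At $x^*$, the unique largest coordinate of this level is the unmarked node $i_r$. Hence, none of these points is $x^*$. ∎
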